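\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{Decentralized Information Updating over Multihop Trees\\ based on Value of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Abstract}
We study how noisy, time-stamped observations of a scalar Gauss Markov process should be forwarded to a remote estimator over a tree of unreliable links. Nodes relay packets unchanged, and choose among them without reading the observed values. We construct a decentralized index policy whose Kalman error is within a factor $O(\sqrt{\ell}+\log T)$ of the least error attainable by a schedule that knows all arrivals and link failures in advance. Here $\ell$ is the number of leaves and $T$ is the horizon. The guarantee holds at every time and on every sample path, and it does not depend on the number of hops. The factor can be replaced by $O(\sqrt{\ell}+M^{1/3})$ if there are $M$ sources of fixed location and precision, and the process is either a random walk, or is stable and starts with at most its stationary variance. Conversely, for a random walk observed by two sources at each leaf of any tree, no deterministic causal policy, even a centralized one, can give such a guarantee with a factor below $\sqrt{\ell}/6$.

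\section{Introduction}
Observations in a sensor network usually cross several links before they reach the application that needs them. Whenever a link fails or two streams merge, a queue forms, and a relay has to decide which packet goes first. For noiseless observations of a Markov process the answer is to send the freshest one. For noisy observations, freshness has to be weighed against precision. Singh, Kamath and Kumar~\cite{skk} posed this problem for one link and a constant-gain filter, and proposed a Value of Information (VoI) index for it. They left open both the joint design of the filter and the scheduler, and decentralized scheduling over multihop networks.

With the optimal filter and several hops, the value of a packet depends on two things that are not written in its header:
\begin{enumerate}
\item Which other packets reach the destination. Many fresh and noisy packets can be averaged, while many old and precise packets repeat one another.
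\item How many packets the links further downstream will carry. A relay cannot know this when it makes its choice.
\end{enumerate}
We will see that the first effect defeats every fixed ranking by age and precision, and that the second defeats the rule which sends the packet giving the largest immediate reduction in error. Both lose unbounded factors with just two sources. Is there a local rule whose error stays comparable to the best possible? If so, must its loss grow with each hop?

We answer these questions for a scalar Gauss Markov process and a tree network, which is the topology produced when each node has one next hop towards the destination. Packets are relayed unchanged, and schedulers use their time-stamps and precisions but not their contents. We compare with the best pair of schedule and estimator chosen in hindsight, separately for each time and each sample path of arrivals and link failures.

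We show that depth costs nothing, while branching does. On a tree with $\ell$ leaves, a policy in which each node looks only at its own queue and its own past transmissions loses a factor $O(\sqrt\ell+\log T)$ over a horizon $T$. The process may be unstable, and packets may arrive out of order with arbitrary precisions. For $M$ fixed sources, and a process that is a random walk or is stable with at most its stationary variance, the factor is $O(\sqrt\ell+M^{1/3})$ for every horizon (Theorem~\ref{th:main} and Corollary~\ref{cor:main}). In this second setting, if $2\ell\le M=O(\ell^{3/2})$, the best factor that deterministic causal policies can guarantee is $\Theta(\sqrt\ell)$ on \emph{every} tree, whether or not they are centralized (Corollary~\ref{cor:tight}). We also show that some dependence on $M$ is unavoidable, even on a two-hop line.

\section{Related Works}
The age of information~\cite{kaul} measures only freshness. Bedewy, Sun and Shroff~\cite{bedewy} proved that, with exponential transmission times, preemptive last-generated first-served scheduling minimizes the age at all nodes of a multihop network, for arbitrary arrivals. Their coupling argument uses the fact that the age is determined by a single packet. We seek a counterpart of their result for noisy observations, where the error depends on the entire set of delivered packets.

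The works closest to ours are~\cite{skk,ma}, and both treat a single hop. Ma and Zhou~\cite{ma} point out that the error formula of~\cite{skk} omits the correlation between the estimation error and past process noise. They give a corrected formula and a sliding-window scheduler, which they evaluate by simulation. We work with the exact conditional variance and use no result of either paper. VoI has also been used for scheduling control loops in a cellular network~\cite{ayan}, and for deciding whether a sensor should transmit~\cite{soleymani}. When relays may combine observations, the problem becomes one of designing what they compute~\cite{gupta}. That is a different model from the store-and-forward model considered here.

Comparison with an optimum chosen in hindsight is the method of competitive analysis~\cite{borodin}. It was applied to merging packet streams with finite buffers in~\cite{kesselman}, where each packet has a fixed value and values add up. Two of our devices have relatives elsewhere. Keeping bounded counts over geometrically growing windows is familiar from data stream algorithms~\cite{datar}. Charging interference once along a route, instead of once per hop, is in the spirit of the ``pay bursts only once'' principle of network calculus~\cite{leboudec}. We are not aware of an earlier hop-independent guarantee on the estimation error for queued observations of differing precision.

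\section{Setup}
The system runs over time-slots $t\in[1,T]$. Logarithms are to base $2$, and $u^+=\max\{u,0\}$.

\emph{Process and Packets}: The process is
\begin{align}
x(t+1)=a\,x(t)+w(t),\qquad t\ge 0,
\end{align}
where $a\ne0$, the $w(t)$ are $N(0,\sigma^2)$ with $\sigma>0$, and $x(0)$ is $N(0,\sigma_0^2)$ with $\sigma_0\ge0$. A packet $\psi$ generated at time $t_\psi\ge 0$ carries $t_\psi$, a variance $\sigma_\psi^2>0$, and the observation $y_\psi=x(t_\psi)+\sigma_\psi w_\psi$, where $w_\psi$ is $N(0,1)$. The variables $x(0)$, $w(t)$, $w_\psi$ are independent.

\emph{Network}: The network is a finite tree with $\ell$ leaves, rooted at the destination $\mathcal D$. Every other node has an unlimited queue and a link to its parent. A packet may enter at any such node, in any slot later than $t_\psi$, and can be transmitted from that slot onwards. In each slot a node may attempt one packet, and each link is ON or OFF. If the link is ON, the attempt is acknowledged and the packet moves to the parent, which can transmit it from the next slot. Otherwise the packet stays in the queue. We say that a packet is \emph{sent} when an attempt succeeds, and \emph{delivered} when it reaches $\mathcal D$.

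A \emph{sample path} specifies the states of all links, and the generation times, variances, entry nodes and entry slots of finitely many packets. It is arbitrary. If it is random, we assume that it is independent of $x(0)$ and the noises. This includes the i.i.d.\ link failures of~\cite{skk}.

\emph{Policies and Filtering}: A \emph{schedule} is a feasible choice of all attempts on a given sample path. It does not depend on the values $y_\psi$. A policy is \emph{causal} if its attempts in slot $t$ depend only on the entries up to slot $t$, the link states up to slot $t-1$, and possibly independent randomization.

Under any schedule, the best estimate of $x(t)$ is its conditional mean given the packets delivered in slots up to $t$. It is obtained by running the Kalman filter over these packets in the order of their time-stamps. Let $P_\pi(t)$ be its mean square error under policy $\pi$ on the given sample path. Let $P^\star(t)$ be the minimum of this error over all schedules. The minimizing schedule may use the whole sample path, and may be different for each $t$.

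The following assumption is used only where it is mentioned.
\begin{assumption}\label{as:M}
Every packet comes from one of $M$ sources. All packets of a source enter at the same node and have the same variance. Further, either $|a|=1$, or $|a|<1$ and $\sigma_0^2\le\sigma^2/(1-a^2)$.
\end{assumption}

\section{A Bin Based Index Policy}
We first remove the parameter $a$. The process $z(t):=a^{-t}x(t)$ has independent increments, and its variance
\begin{align}
\theta(t):=\sigma_0^2+\sigma^2\sum_{s=1}^t a^{-2s}
\end{align}
is strictly increasing. For a packet $\psi$ let
\begin{align}
\theta_\psi:=\theta(t_\psi),\qquad d_\psi(t):=\theta(t)-\theta_\psi,\qquad r_\psi:=a^{-2t_\psi}\sigma_\psi^2 .
\end{align}
As an estimate of $z(t)$, the quantity $a^{-t_\psi}y_\psi$ has error variance $d_\psi(t)+r_\psi$. Following~\cite{skk}, we call $d_\psi(t)$ the \emph{process noise} of the packet and $r_\psi$ its \emph{sensing noise}.

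Let $\Pi(S,t)$ be the conditional variance of $z(t)$ given a set $S$ of packets generated before $t$. The conditional variance of $x(t)$ is $a^{2t}\Pi(S,t)$, so that ratios of errors can be computed from $\Pi$. We need only the following standard estimates, which are proved in the Appendix.

\begin{lemma}\label{lem:var}
(a) If $S'\subseteq S$ is nonempty and $d_\psi(t)\le L$ for all $\psi\in S'$, then
\[
\Pi(S,t)\le L+\Big(\sum_{\psi\in S'}1/r_\psi\Big)^{-1}.
\]
(b) If $0<L\le\theta(t)$, then
\[
\frac1{\Pi(S,t)}\le\frac1L+\sum_{\psi\in S:\ d_\psi(t)<L}\frac1{r_\psi}.
\]
\end{lemma}

Our policy has one parameter, an integer $b\ge0$. We write $\rho:=2^b$. For $i\in\mathbb Z$ define the cutoff
\[
e_i(t):=2^i\big(\lfloor 2^{-i}\theta(t)\rfloor-1\big).
\]
It satisfies
\begin{align}\label{eq:cut}
\theta(t)-2^{i+1}<e_i(t)\le\theta(t)-2^i,\qquad\text{and hence}\qquad e_{i+1}(t)<e_i(t).
\end{align}
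For integers $j$ and $h\ge b$, the \emph{bin} $(j,h)$ at time $t$ is the set of packets
\begin{align}
B_{j,h}(t):=\{\psi:\ r_\psi\le 2^j,\ \theta_\psi\ge e_{j-h}(t)\}.
\end{align}
Bins overlap. Averaging $2^h$ packets of this bin brings their sensing noise down to at most $2^{j-h}$, the order of the process noise that the bin allows. We therefore regard the bin as full after $2^h$ packets.

\begin{definition}[Bin Index Policy $\pi_b$]
Consider node $v$ in slot $t$. Let $N_{j,h}$ be the number of packets in $B_{j,h}(t)$ that $v$ has sent in earlier slots. The bin is \emph{open} if $N_{j,h}<2^h$, and its index is then
\begin{align}\label{eq:index}
j+2h+6\log\max\{N_{j,h}+1,\ 2^{h-3b}\}.
\end{align}
The index of a packet is the least index of an open bin that contains it. The node attempts a queued packet of least index, with ties broken by any fixed rule.
\end{definition}

Every packet lies in an open bin: take $h$ large, and then $j$ large. Since $j\ge\log r_\psi$ and $h\ge b$, the least index is attained. Apart from its own history, a node needs only $b$, the slot number and the parameters of the process.

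At a node that has sent nothing, the index is within $1$ of $2b+\log\max\{r_\psi,\rho\,d_\psi(t)\}$. This ranks packets roughly as the index $d_\psi(t)+r_\psi$ of~\cite{skk} does, except that process noise receives the extra weight $\rho$. The count in~\eqref{eq:index} makes different bins share the link. The floor $2^{h-3b}$ limits the share of very fresh and very noisy bins, whose counts are reset often by their moving cutoffs.

\section{Near-Optimality of the Bin Index Policy}
We will split the packets of an optimal schedule into classes of similar sensing noise. For each class we show that $\pi_b$ delivers a certain number of acceptable substitutes. We then add up over the classes.

We begin with one class. Fix a sample path, a time $t$, reals $L>0$ and $K\ge1$, and integers $J$ and $H\ge b$. Let $\mathcal O$ be a set of $k\ge 1$ packets that are all delivered by time $t$ under some \emph{reference schedule}. Suppose that
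\begin{align}\label{eq:hyp}
d_\psi(t)\le L\ \text{ and }\ r_\psi\le2^J\quad(\psi\in\mathcal O),\qquad L\le 2^{J-H},\qquad k\le K2^H .
\end{align}
Let $k_v$ be the number of packets of $\mathcal O$ whose route uses the link out of $v$. The nodes with $k_v>0$ form a forest $V$. Let $\lambda$ be the number of nodes of $V$ that have no child in $V$. Clearly $\lambda\le\ell$.

We label bins by their offsets $(p,q)$ from $(J,H)$, where $p\in\mathbb Z$ and $q\ge b-H$. We call $(p,q)$ a \emph{rival} if $p>\min\{0,q\}$. These are the bins that allow more sensing noise or more process noise than the bin $(J,H)$. For $g\ge0$ put
\[
f_{p,q}(g):=\begin{cases}\lfloor g\,2^{-(p+2q)/6}\rfloor&\text{if } g\,2^{-(p+2q)/6}\ge2^{H+q-3b},\\ 0&\text{otherwise.}\end{cases}
\]
This function is nondecreasing. It is also superadditive, i.e., $f_{p,q}(g+g')\ge f_{p,q}(g)+f_{p,q}(g')$. Indeed, if one of the two terms is zero this is monotonicity, and otherwise it is a property of the floor. Let $g_0:=\max\{1,2^{H-3b}\}$ and
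\begin{align}\label{eq:W}
W:=\sum_{\text{rivals }(p,q)}\big(3+L\,2^{H-J+q-p}\big)\min\big\{\lambda2^{H+q},\ \lambda f_{p,q}(g_0)+f_{p,q}(k/K)\big\}.
\end{align}
Only finitely many terms are nonzero. The next result shows that $W$ pays for all transmissions lost to rivals, however long the routes are.

\begin{lemma}\label{lem:deliver}
Under~\eqref{eq:hyp}, the policy $\pi_b$ delivers by time $t$ at least $(k-W)/(2K)$ packets that satisfy $r_\psi\le2^{J+1}$ and $d_\psi(t)\le2^{J-H+2}$.
\end{lemma}

\begin{proof}
\emph{The target bin.} Let $s_0$ be the first slot with $\theta(s_0)\ge\theta(t)-L$. No packet of $\mathcal O$ enters before $s_0$. Put $i:=J-H$, and for $s\in[s_0,t]$ let
\[
\delta(s):=\lfloor2^{-i}\theta(s)\rfloor-\lfloor2^{-i}\theta(s_0)\rfloor .
\]
This is nondecreasing, and it lies in $\{0,1\}$ because $L\le2^i$. For $\beta=(p,q)$ write
\[
B^\beta(s):=B_{J+\delta(s)+p,\,H+q}(s),\qquad G(s):=B^{(0,0)}(s).
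\]
These sets have four properties.
\begin{enumerate}
\item[(i)] $\mathcal O\subseteq G(s)$, since $e_{i+\delta(s)}(s)\le\theta(s)-2^i\le\theta(t)-L$.
\item[(ii)] $G(s)$ is nondecreasing in $s$. It is constant while $\delta$ is constant. If $n=\lfloor2^{-i}\theta(s_0)\rfloor$, then at the jump of $\delta$ its cutoff moves from $2^i(n-1)$ to $2^{i+1}(\lfloor(n+1)/2\rfloor-1)\le2^i(n-1)$, and its bound on $r_\psi$ doubles.
\item[(iii)] If $\beta$ is not a rival, then $p\le0$ and $p-q\le0$, so that $B^\beta(s)\subseteq G(s)$ by~\eqref{eq:cut}.
\item[(iv)] Let $\mu_\beta(s)$ be one plus the number of changes of $B^\beta$ during $[s_0,s]$. The set $B^\beta(s)$ is determined by $\delta(s)$ and $\lfloor2^{-(i+p-q)}\theta(s)\rfloor$. Hence $\mu_\beta(t)\le3+L2^{H-J+q-p}$.
\end{enumerate}

\emph{Allotments.} For $v\in V$ let
\[
g_v:=\max\{g_0,k_v/K\},\qquad A_v(\beta):=\min\{2^{H+q},f_{p,q}(g_v)\}.
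\]
Let $S_v(s)$ be the set of packets that $v$ sends under $\pi_b$ in slots up to $s$. Call $\beta$ \emph{urgent} at $v$ in slot $s$ if $|S_v(s-1)\cap B^\beta(s)|<A_v(\beta)$. By~\eqref{eq:index}, this holds exactly when the bin is open and its index is at most $J+\delta(s)+2H+6\log g_v$. Therefore, if some packet queued at $v$ lies in an urgent bin, then so does the packet that $v$ attempts. Also, since $\max\{1,2^{H-3b}\}\le g_v\le2^H$,
\begin{align}\label{eq:own}
A_v(0,0)=\lfloor g_v\rfloor\ge k_v/(2K).
\end{align}

In the rest of the proof, sums over $c$ run over the children of $v$ in $V$, and sums over $\beta$ run over rivals. Define recursively
\[
E_v(\beta):=\Big(A_v(\beta)-\sum_cA_c(\beta)\Big)^++\sum_cE_c(\beta),\qquad W_v(s):=\sum_\beta\mu_\beta(s)E_v(\beta).
\]
Induction up the forest gives $E_v(\beta)\ge A_v(\beta)$. The unused allotment of the rivals, when the set $S$ has been sent, is
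\[
\Delta_v(S,s):=\sum_\beta\big(A_v(\beta)-|S\cap B^\beta(s)|\big)^+\ \le\ W_v(s).
\]

\emph{The invariant.} Let $o_v(s)$ be the number of packets of $\mathcal O$ that $v$ sends under the reference schedule in slots up to $s$. We claim that for all $v\in V$ and $s\in[s_0,t]$,
\begin{align}\label{eq:inv}
o_v(s)+\Delta_v(S_v(s),s)\le2K\,|S_v(s)\cap G(s)|+W_v(s).
\end{align}
We use induction on $s$. First, at the start of slot $s$, every $v\in V$ satisfies
\begin{align}\label{eq:pre}
o_v(s-1)+\Delta_v(S_v(s-1),s)\le2K\,|S_v(s-1)\cap G(s)|+W_v(s).
\end{align}
For $s=s_0$ this holds because $o_v(s_0-1)=0$. For $s>s_0$ it follows from~\eqref{eq:inv} at $s-1$ and (ii), since a change of $B^\beta$ raises $\Delta_v$ by at most $A_v(\beta)$ and raises $W_v$ by $E_v(\beta)$.

If the link out of $v$ is OFF in slot $s$, then~\eqref{eq:pre} is the same as~\eqref{eq:inv}. Suppose that it is ON. There are three cases.

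\emph{Case 1: some queued packet lies in an urgent bin.} Then the packet sent lies in an urgent bin. If that bin is a rival, $\Delta_v$ falls by at least $1$. If it is not, the right side of~\eqref{eq:pre} rises by $2K$, by (iii). Since $o_v$ rises by at most $1$, we obtain~\eqref{eq:inv}.

\emph{Case 2: $(0,0)$ is not urgent.} By~\eqref{eq:own}, $2K|S_v(s)\cap G(s)|\ge k_v\ge o_v(s)$. Together with $\Delta_v\le W_v$ this gives~\eqref{eq:inv}.

\emph{Case 3: $(0,0)$ is urgent, and no queued packet lies in an urgent bin.} Then $v$ has already sent every packet of every urgent bin that has become available to it. Let $n_v$ be the number of packets of $\mathcal O$ that entered the network at $v$ in slots up to $s$. By (i), and by feasibility of the reference schedule,
\[
|S_v(s-1)\cap G(s)|\ge n_v+\sum_c|S_c(s-1)\cap G(s)|,\qquad o_v(s)\le n_v+\sum_co_c(s-1).
\]
A rival that is not urgent contributes nothing to $\Delta_v$. An urgent rival satisfies $|S_v(s-1)\cap B^\beta(s)|\ge\sum_c|S_c(s-1)\cap B^\beta(s)|$. Hence
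\[
\Delta_v(S_v(s-1),s)\le\sum_\beta\Big(A_v(\beta)-\sum_cA_c(\beta)\Big)^++\sum_c\Delta_c(S_c(s-1),s).
\]
Now add~\eqref{eq:pre} over the children $c$, and use these three inequalities with $2K\ge1$ and $\mu_\beta\ge1$. The result is
\[
o_v(s)+\Delta_v(S_v(s-1),s)\le2K\,|S_v(s-1)\cap G(s)|+W_v(s).
\]
Enlarging $S_v(s-1)$ to $S_v(s)$ preserves this inequality, and so~\eqref{eq:inv} is proved.

\emph{At the destination.} Add~\eqref{eq:inv} at $s=t$ over the children of $\mathcal D$ that lie in $V$. The terms $o_v(t)$ sum to $k$. By (iv) and Lemma~\ref{lem:forest} in the Appendix, the terms $W_v(t)$ sum to at most $W$. Thus at least $(k-W)/(2K)$ packets of $G(t)$ are delivered. By~\eqref{eq:cut} they satisfy the stated bounds.
\end{proof}

The sum~\eqref{eq:W} can be bounded by geometric series. The calculation is in the Appendix.

\begin{lemma}\label{lem:waste}
There is an absolute constant $C_1\ge1$ such that, under~\eqref{eq:hyp} and with $g:=k/K$,
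\begin{align}\label{eq:waste}
\frac{W}{C_1}\le g+gL2^{H-J}\big(g2^{3b-H}\big)^{1/2}
+\mathbf 1_{\{H>b\}}\Big[(\lambda2^H)^{1/3}g^{2/3}+\lambda2^{(H-b)/2}+\lambda2^{H-2b}\Big].
\end{align}
Moreover, $W=0$ if $k=K=1$ and $H=b$.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $Z=\ell\log(8\ell T)$. If Assumption~\ref{as:M} holds, one may instead take $Z=2M$. Suppose that $\rho^2\ge\ell$ and $\rho^3\ge Z$. Then, on every tree with $\ell$ leaves, for every sample path and every $t\in[1,T]$,
\[
P_{\pi_b}(t)\le C\rho\,P^\star(t),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Take as reference a schedule that attains $P^\star(t)$. Put $L:=2a^{-2t}P^\star(t)>0$ and $\Pi:=a^{-2t}P_{\pi_b}(t)$. We have to show that $\Pi=O(\rho L)$. Since $\Pi\le\theta(t)$, we may assume that $L\le\theta(t)/2$. Let $\mathcal O_0$ be the set of packets with $d_\psi(t)<L$ that the reference schedule delivers by time $t$. Lemma~\ref{lem:var}(b) gives
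\[
\sum_{\psi\in\mathcal O_0}1/r_\psi\ge1/L .
\]

\emph{A single precise packet.} Suppose that some $\psi\in\mathcal O_0$ has $r_\psi\le\rho L$. Choose $J$ with $\rho L\le2^J<2\rho L$, and apply Lemma~\ref{lem:deliver} to $\{\psi\}$ with $H=b$ and $K=1$. Here $W=0$, so at least one packet with $r\le2^{J+1}$ and $d\le2^{J+2}$ is delivered. By Lemma~\ref{lem:var}(a), $\Pi\le12\rho L$. From now on we assume that $r_\psi>\rho L$ for all $\psi\in\mathcal O_0$.

\emph{Classes.} The class of $\psi$ is $J=\lceil\log r_\psi\rceil$. For a subset $\mathcal O_1\subseteq\mathcal O_0$, let $k(J)$ and $\lambda(J)$ be the values of $k$ and $\lambda$ for its packets of class $J$. Sums over $J$ will run over nonempty classes. We claim that $\mathcal O_1$ can be chosen so that
\begin{align}\label{eq:classes}
\Gamma:=\sum_Jk(J)2^{-J}\ge\frac1{4L},\qquad\sum_J\lambda(J)\le Z.
\end{align}
The first inequality holds whenever $\sum_{\mathcal O_1}1/r_\psi\ge1/(2L)$.

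For general sample paths, discard the packets with $r_\psi>2\ell TL$. Since $\mathcal D$ has at most $\ell$ incoming links, $|\mathcal O_0|\le\ell T$, and so these packets contribute at most $1/(2L)$. The others have $L<r_\psi\le2\ell TL$. They occupy at most $\log(8\ell T)$ classes, each with $\lambda(J)\le\ell$.

Under Assumption~\ref{as:M}, take $\mathcal O_1=\mathcal O_0$. A childless node of the forest of a class is the entry node of a packet of that class. It is thus enough to show that each source appears in at most two classes. For $|a|=1$ it appears in at most one. For $|a|<1$, put $\bar\sigma^2=\sigma^2/(1-a^2)$, so that $\bar\sigma^2a^{-2s}=\theta(s)+(\bar\sigma^2-\sigma_0^2)$ for all $s$. Since $\theta_\psi>\theta(t)/2$ and $\bar\sigma^2\ge\sigma_0^2$, we get $a^{-2t}/2<a^{-2t_\psi}\le a^{-2t}$. The sensing noises of one source therefore differ by less than a factor $2$. This proves~\eqref{eq:classes}.

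\emph{Adding up the classes.} Let $I$ be the least integer with $2^I\ge56C_1\rho L$. Set
\[
K:=2^I\Gamma\ge1,\qquad H(J):=\max\{b,J-I\},\qquad g(J):=k(J)/K .
\]
Then $\sum_J2^{-J}g(J)=2^{-I}$, and in particular $g(J)\le2^{J-I}\le2^{H(J)}$. Also $2^{J-H(J)}=\min\{2^J/\rho,2^I\}\ge L$. Thus each class satisfies~\eqref{eq:hyp}. Let $W(J)$ be its value of $W$. We multiply the five terms of~\eqref{eq:waste} by $2^{-J}$ and sum over $J$.
\begin{enumerate}
\item The first term gives $2^{-I}$.
\item The second gives at most $\rho2^{-I}$, because $g\le2^{J-I}$ implies
\[
L2^{H-J}(g2^{3b-H})^{1/2}\le(L2^{H-J})^{1/2}(\rho^3L2^{-I})^{1/2}\le\rho .
\]
\item The remaining terms occur only when $H=J-I>b$. By H\"older's inequality, the third gives at most
\[
\sum_J\big(\lambda(J)2^{-I}\big)^{1/3}\big(2^{-J}g(J)\big)^{2/3}\le Z^{1/3}2^{-I}\le\rho2^{-I}.
\]
\item The fourth gives at most $\ell\,2^{-I-b}\sum_{n\ge1}2^{-n/2}\le3\rho2^{-I}$.
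\item The fifth gives at most $Z\rho^{-2}2^{-I}\le\rho2^{-I}$.
\end{enumerate}
Consequently $\sum_J2^{-J}W(J)\le7C_1\rho2^{-I}\le1/(8L)\le\Gamma/2$.

Let $S'$ be the set of packets with $d_\psi(t)\le2^{I+2}$ that $\pi_b$ delivers by time $t$. Since $J-H(J)\le I$, Lemma~\ref{lem:deliver} yields
\[
\sum_J2^{-J}\big|\{\psi\in S':r_\psi\le2^{J+1}\}\big|\ge\frac{\Gamma-\Gamma/2}{2K}=2^{-I-2}.
\]
A packet $\psi$ contributes at most $4/r_\psi$ to the left side. Hence $\sum_{S'}1/r_\psi\ge2^{-I-4}$, and Lemma~\ref{lem:var}(a) gives $\Pi\le20\cdot2^I=O(\rho L)$.
\end{proof}

\begin{corollary}\label{cor:main}
With the least $b$ allowed by Theorem~\ref{th:main}, the factor $C\rho$ is $O(\sqrt\ell+\log T)$. Under Assumption~\ref{as:M}, with $Z=2M$, it is $O(\sqrt\ell+M^{1/3})$. For a random sample path, the cost $\mathbb E\sum_{t=1}^T(x(t)-\hat x(t))^2$ of $\pi_b$ with the Kalman filter is within the same factor of the cost of any other schedule and estimator.
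\end{corollary}

\begin{proof}
We have $\rho\le2\max\{\sqrt\ell,Z^{1/3}\}$, and $(\ell\log(8\ell T))^{1/3}\le\frac23\sqrt\ell+\frac13\log(8\ell T)$. Conditionally on the sample path, every schedule and estimator has mean square error at least $P^\star(t)$ at time $t$. It remains to sum over $t$ and take expectations.
\end{proof}

\section{Limits on Causal Policies}
In this section the process is the random walk $a=\sigma=1$, $\sigma_0=0$. Then $\theta(t)=t$, the process noise of a packet is its age, and its sensing noise is its variance. All the examples satisfy Assumption~\ref{as:M}. Bounds on errors come from Lemma~\ref{lem:var} unless another reason is given. We first show that the term $\sqrt\ell$ is necessary.

\begin{theorem}\label{th:leaves}
Consider any tree with $\ell$ leaves and $n$ links. One can place two sources at each leaf, and choose $T=O(n\ell^3)$, so that every deterministic causal policy $\pi$ has a sample path with
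\[
P_\pi(T)\ge\tfrac16\sqrt\ell\,P^\star(T).
\]
For randomized causal policies the same holds with $\mathbb EP_\pi(T)\ge\frac16\ell^{1/3}P^\star(T)$.
\end{theorem}

\begin{proof}
Let $\kappa\in[1,\ell]$, and put $E=\ell n+1$, $A=\ell E$, $R=\kappa A$, $t_0=\lceil R\rceil$ and $T=t_0+E$. In slot $t_0+1$ two packets enter at each leaf. The \emph{old} one has time-stamp $t_0-A$ and variance $A$. The \emph{fresh} one has time-stamp $t_0$ and variance $R$. In this slot, either one leaf link is ON or all of them are. Leaf links are OFF at all other times, and the remaining links are always ON. All packets that leave the leaves can be delivered by time $T$. A causal policy must choose its attempts before it learns which leaf links are ON.

If one leaf link is ON, its old packet gives $P^\star(T)\le3A$. If that leaf does not attempt its old packet, then $1/P_\pi(T)\le1/T+1/R\le2/R$.

If all leaf links are ON, the fresh packets give $P^\star(T)\le E+R/\ell\le2R/\ell$. If $F$ leaves attempt their fresh packets, then $1/P_\pi(T)\le1/A+F/R$.

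For a deterministic policy take $\kappa=\sqrt\ell$. If some leaf does not attempt its old packet, the first scenario gives a ratio of at least $\kappa/6$. Otherwise $F=0$, and the second gives at least $\ell/(2\kappa)$.

For a randomized policy take $\kappa=\ell^{2/3}$. If some leaf fails to attempt its old packet with probability at least $\ell^{-1/3}$, the first scenario gives an expected ratio of at least $\ell^{1/3}/6$. Otherwise $\mathbb EF\le\kappa$. In the second scenario Jensen's inequality then gives $\mathbb EP_\pi(T)\ge A/2$, and the ratio is at least $\ell^{1/3}/4$.
\end{proof}

\begin{corollary}\label{cor:tight}
Consider the least factor that deterministic causal policies can guarantee at all times, uniformly over all processes and sample paths that satisfy Assumption~\ref{as:M}. On every tree with $2\ell\le M=O(\ell^{3/2})$, this factor is $\Theta(\sqrt\ell)$, and the Bin Index Policy attains this order.
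\end{corollary}

\begin{proof}
Combine Corollary~\ref{cor:main} with Theorem~\ref{th:leaves}.
\end{proof}

One might hope for a constant factor on a line, where $\ell=1$, however many sources there are. This is impossible.

\begin{theorem}\label{th:sources}
Suppose that the tree has a node two hops from $\mathcal D$. For each integer $m\ge2$, one can place $M=m^{2m+1}$ sources at this node and choose $T\le2^{O(M)}$ so that every causal policy, possibly randomized, has a sample path and a time $t\le T$ with
\[
\mathbb EP_\pi(t)\ge\frac m{12}P^\star(t).
\]
Here $m=\Theta(\log M/\log\log M)$.
\end{theorem}

\begin{proof}
Put $n=m^{2m}$, $E=2^{n+1}$, $U=m^mE$ and $T=U+E$. Consider $n$ consecutive stages that begin in slot $U+1$, where stage $s$ lasts $k_s=2^{n-s}$ slots. During the stages the first of the two links is ON and the second is OFF. At the start of stage $s$, for each \emph{level} $u\in[1,m]$, there enter $k_s$ packets with time-stamp $U-Um^{-u}$ and variance $Um^uk_s$.

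Let $\phi_{s,u}$ be the expected fraction of the slots of stage $s$ in which $\pi$ sends a packet of level $u$. Since $\sum_u\phi_{s,u}\le1$, there is a level $u$ for which the average of $\phi_{s,u}$ over all stages is at most $1/m$. Divide the stages into blocks of $m^{2u}$ consecutive stages, and choose a block over which this average is at most $1/m$. Let $s_1$ be its first stage, and $k<2k_{s_1}$ its number of slots.

The sample path follows the stages until this block ends. Entries then stop, the first link turns OFF, and the second is ON for $k$ slots. Let $t\le T$ be the last of these slots. By causality, the values $\phi_{s,u}$ within the block are unchanged.

A schedule can deliver all the level $u$ packets of the block. Their ages are at most $2Um^{-u}$, and their values of $1/r_\psi$ sum to $m^u/U$. Thus $P^\star(t)\le3Um^{-u}$.

For $\pi$, apply Lemma~\ref{lem:var}(b) with $L=Um^{1-u}$. Packets of level below $u$ are too old to be counted. A packet of level $u'$ sent in stage $s$ has variance at least $Um^{u'}k_s$. So the counted packets that cross the first link during the block contribute, in expectation, at most
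\[
\sum_{s\text{ in the block}}\frac{\phi_{s,u}+1/m}{Um^u}\le\frac2L .
\]
A counted packet that crossed it earlier has variance at least $2Um^uk_{s_1}$. At most $k$ of these are delivered, so they contribute at most $1/L$. Hence $\mathbb E[1/P_\pi(t)]\le4/L$, and Jensen's inequality gives $\mathbb EP_\pi(t)\ge L/4$.
\end{proof}

Finally, we compare with two simpler kinds of rule. On a line with two sources, Theorem~\ref{th:main} gives an absolute constant for $\pi_b$. Neither of these kinds has any finite factor there.

\begin{theorem}\label{th:simple}
The ratio $P_\pi(t)/P^\star(t)$ is unbounded over instances with two sources in each of the following cases.
\begin{enumerate}
\item[(a)] There is one link, and $\pi$ attempts the queued packet that comes first in a fixed total order on the pairs (age, variance).
\item[(b)] There are two links in series, and the first node attempts the packet that minimizes the current error when added to the packets it has already sent.
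\end{enumerate}
\end{theorem}

\begin{proof}
Let $n\ge2$ be an integer.

(a) Call a pair \emph{old} if its variance is $n^3$ and its age is in $[n^3,n^3+n^2]$. Call it \emph{fresh} if its variance is $n^4$ and its age is in $[1,n^2]$. Packets enter in slot $n^4$.

If some fresh pair precedes some old pair, let one packet of each of these two pairs enter, and turn the link ON for that slot. Then $P_\pi\ge n^4/2$ and $P^\star\le3n^3$.

Otherwise, let $n^2$ old packets of age $n^3$ and $n^2$ fresh packets of age $1$ enter, and turn the link ON for $n^2$ slots. The policy sends only old packets. In the last of these slots, $P_\pi\ge n^3$ and $P^\star\le2n^2$.

(b) Put $t_0=n^3$ and $t_1=t_0+n^2+1$. In slot $t_0+1$, there enter at the first node $n^2$ packets with time-stamp $t_0$ and variance $n^3$. The first link is ON, so they are all sent before $t_1$. In slot $t_1$ two more packets enter there. Packet $\psi_1$ has time-stamp $t_0$ and variance $1$, and packet $\psi_2$ has time-stamp $t_1-1$ and variance $n^3$.

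Adding $\psi_1$ leaves an error of at least $n^2+1$. As estimates of $x(t_1-1)$, the average of the earlier packets and the observation in $\psi_2$ have independent errors, of variances $n^2+n$ and $n^3$. So adding $\psi_2$ leaves an error of at most
\[
1+\Big(\frac1{n^2+n}+\frac1{n^3}\Big)^{-1}<n^2+1 ,
\]
and the node sends $\psi_2$. Let the second link be ON only in slot $t_1+1$. At that time $P_\pi\ge n^3/2$, while delivering $\psi_1$ gives $P^\star\le n^2+3$.
\end{proof}

Case (a) covers freshest-first, most-precise-first, and the ranking by $d_\psi(t)+r_\psi$.

\section{Multiple Processes Sharing the Tree}
Suppose now that several independent processes use the same tree. As in~\cite{skk}, let each slot of each link be assigned to one process by an access rule that does not depend on the scheduling decisions or the observed values. The rule need not be i.i.d., and it may leave links idle in order to avoid interference.

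For any one process, a slot that is not assigned to it is simply an OFF slot. Since Theorem~\ref{th:main} allows arbitrary link states, it applies to each process separately. Running $\pi_b$ for each process, with $b$ large enough for all of them, therefore keeps every nonnegative weighted sum of their errors within the factor $C\rho$ of its minimum under that access rule.

\section{Conclusion}
We have shown that noisy updates of a scalar Gauss Markov process can be forwarded over a tree by a local index rule, with a loss that is independent of the number of hops. Under Assumption~\ref{as:M} with $2\ell\le M=O(\ell^{3/2})$, its factor $O(\sqrt\ell)$ has the best order possible for a deterministic sample-path guarantee, so that central coordination can gain only a constant.

Some gaps remain. On lines of two or more hops, the dependence on $M$ lies between $\log M/\log\log M$ and $M^{1/3}$. For randomized policies, the exponent of $\ell$ lies between $1/3$ and $1/2$. Our lower bounds use specially chosen link failures, and a smaller factor may be possible for the expected cost under i.i.d.\ failures. The constant $C$ given by our proof is large, and we have not tried to reduce it. We have also not treated vector processes or multipath routing.

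\section{Appendix}
\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
We may write $z(s)=\zeta(\theta(s))$ for a standard Brownian motion $\zeta$. Then $a^{-t_\psi}y_\psi=\zeta(\theta_\psi)+\epsilon_\psi$, where the $\epsilon_\psi$ are $N(0,r_\psi)$, independent of each other and of $\zeta$.

(a) Average these observations over $S'$ with weights proportional to $1/r_\psi$. The error has two independent parts. One is a convex combination of the increments $\zeta(\theta(t))-\zeta(\theta_\psi)$, and has variance at most $L$. The other has variance $(\sum_{S'}1/r_\psi)^{-1}$.

(b) Put $\gamma_\psi:=(1-d_\psi(t)/L)^+\in[0,1]$ and
\[
\xi:=\frac{\zeta(\theta(t))-\zeta(\theta(t)-L)}L-\sum_{\psi\in S}\frac{\gamma_\psi\epsilon_\psi}{r_\psi}.
\]
The covariance of $\xi$ with each observation in $S$ is $\gamma_\psi-\gamma_\psi=0$, and its covariance with $z(t)$ is $1$. The conditional mean is linear in the observations, so $\xi$ has covariance $1$ with the estimation error. By the Cauchy--Schwarz inequality, $1/\Pi(S,t)\le\operatorname{Var}\xi=1/L+\sum_S\gamma_\psi^2/r_\psi$.
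\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:waste}]
All implied constants are absolute.

\emph{Rivals with $q\ge0$.} These have $p\ge1$, so $g_02^{-(p+2q)/6}<g_0$. It follows that $f_{p,q}(g_0)=0$, both when $g_0=1$ and when $g_0=2^{H-3b}$. Further, $f_{p,q}(g)>0$ requires $2^{4q/3}\le g2^{3b-H}$. The contribution of these rivals to $W$ is thus at most
\[
3g\sum_{p\ge1,\,q\ge0}2^{-(p+2q)/6}+gL2^{H-J}\sum_{p\ge1}2^{-7p/6}\sum_{q:\ 2^{4q/3}\le g2^{3b-H}}2^{2q/3}.
\]
Summing the geometric series gives the first two terms of~\eqref{eq:waste}. If $H=b$ there are no other rivals. If in addition $k=K=1$, then $g=g_0=1$, and so $W=0$.

\emph{Rivals with $b-H\le q<0$.} Write $p=q+u$ with $u\ge1$. The first factor in~\eqref{eq:W} is at most $4$, and $f_{p,q}(g')\le g'2^{-u/6}2^{-q/2}$ for all $g'\ge0$. For $X,Y>0$, splitting the sum where its two arguments cross shows that
\[
\sum_{q\in\mathbb Z}\min\{X2^q,\,Y2^{-q/2}\}=O(X^{1/3}Y^{2/3}).
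\]
Replacing $Y$ by $Y2^{-u/6}$ and summing over $u$, we get
\begin{align}\label{eq:cross}
\sum_{u\ge1}\sum_{q\in\mathbb Z}\min\{X2^q,\,Y2^{-u/6}2^{-q/2}\}=O(X^{1/3}Y^{2/3}).
\end{align}
Since $\min\{\alpha,\alpha'+\alpha''\}\le\min\{\alpha,\alpha'\}+\min\{\alpha,\alpha''\}$ for nonnegative numbers, we may treat $f_{p,q}(g)$ and $\lambda f_{p,q}(g_0)$ separately. Take $X=\lambda2^H$. For $f_{p,q}(g)$, the bound~\eqref{eq:cross} with $Y=g$ gives the third term of~\eqref{eq:waste}. If $g_0=1$, the terms $\lambda f_{p,q}(g_0)$ sum to at most
\[
\lambda\sum_{u\ge1}2^{-u/6}\sum_{q\ge b-H}2^{-q/2}=O(\lambda2^{(H-b)/2}),
\]
which is the fourth term. If $g_0=2^{H-3b}$, then~\eqref{eq:cross} with $Y=\lambda g_0$ gives $O(\lambda2^{H-2b})$, which is the fifth.
\end{proof}

\subsection{Some Useful Results}

\begin{lemma}\label{lem:forest}
Let $V$ be a finite rooted forest with $\lambda$ childless nodes, and let sums over $c$ run over the children of $v$. Let $k_v\ge0$ satisfy $k_v\ge\sum_ck_c$, and let $k$ be the sum of $k_v$ over the roots. Let $f\ge0$ be nondecreasing and superadditive, and let $Q,K,g_0>0$. If $A_v:=\min\{Q,f(\max\{g_0,k_v/K\})\}$, then
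\[
\sum_{v\in V}\Big(A_v-\sum_cA_c\Big)^+\le\min\{\lambda Q,\ \lambda f(g_0)+f(k/K)\}.
\]
\end{lemma}

\begin{proof}
Let every node that has children select one of them. This divides $V$ into $\lambda$ disjoint paths, each of which starts at a childless node. Along each path $A_v$ is nondecreasing, and the term of $v$ is at most the increment of $A$ at $v$, where the first increment is taken from $0$. Each path thus contributes at most $Q$. This gives the first bound.

For the second bound, put $\eta_v:=f(k_v/K)-\sum_cf(k_c/K)\ge0$. The term of a childless node is at most $f(g_0)+\eta_v$. Suppose that $v$ has children and that its term is positive. Then $A_c<A_v\le Q$ for every child $c$, so that $A_c=\max\{f(g_0),f(k_c/K)\}$. In particular $A_v>f(g_0)$, which forces $A_v\le f(k_v/K)$. The term of $v$ is therefore at most $\eta_v$. Finally, $\sum_v\eta_v$ telescopes to the sum of $f(k_v/K)$ over the roots, and this is at most $f(k/K)$.
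\end{proof}

\end{document}
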